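\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\title{Thinned Big Batches: Optimal Gradient Complexity under the\\ Polyak-\L{}ojasiewicz Inequality for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Big batch SGD converges linearly on smooth Polyak-\L{}ojasiewicz objectives when each batch keeps the gradient noise proportional to the signal. For gradients that are Lipschitz in the data, its known cost is $O(1/\epsilon)$ gradient evaluations. We obtain linear convergence under the same assumptions from smaller, weighted batches, and we show that the resulting cost is optimal. For every data distribution with a finite second moment, we determine the minimax number of gradient evaluations up to absolute constants. The lower bound covers randomized methods that know the distribution, choose and reuse data points, and observe loss values. The optimal cost is $o(1/\epsilon)$ for each fixed distribution. For data in $\R^k$, its worst case is $\Theta(\kappa\log(\Delta/\epsilon)+\kappa(\sigma^2/\mu\epsilon)^{k/(k+2)})$. A polynomial-time method that only samples from the distribution attains this rate, and is within a logarithmic factor of optimal for each Euclidean distribution.
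\end{abstract}

\section{Introduction}

Consider the stochastic optimization problem
\begin{equation}\label{obj}
\min_{x\in\R^d}\ \ell(x):=\E_{z\sim p}[f(x;z)],
\end{equation}
where $f$ is differentiable in $x$ and $p$ is a data distribution. A finite sum corresponds to an empirical distribution $p$.

The big batch method of \citet{de} takes steps $x_{t+1}=x_t-\alpha g_t$, where $g_t$ averages $\nabla f(x_t;z)$ over a uniformly sampled batch. The batch is made large enough that
\begin{equation}\label{snr}
\E\|g_t-\nabla\ell(x_t)\|^2\le\theta^2\,\E\|g_t\|^2
\end{equation}
for some $\theta\in(0,1)$. Their main result (Theorem 2 there) gives linear convergence when $\ell$ is $L$-smooth and satisfies the Polyak-\L{}ojasiewicz (PL) inequality with constant $\mu$. To bound the batch size, they assume that $\nabla f$ is $L_z$-Lipschitz in $z$, so that one gradient has variance at most $\sigma^2=L_z^2\Tr\Var(z)$. With $\kappa=L/\mu$, suitably scheduled uniform batches reduce an initial gap $\Delta$ to $\epsilon$ using
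\begin{equation}\label{old}
O\Big(\kappa\log\frac\Delta\epsilon+\kappa\,\frac{\sigma^2}{\mu\epsilon}\Big)
\end{equation}
gradient evaluations. This count is now known to be optimal for a black-box gradient oracle of variance $\sigma^2$ \citep{masiha,ou}.

A black-box oracle hides the data. In problem \eqref{obj}, a method can inspect the data before deciding which gradients to compute. In this paper we determine how much this can save. We draw a big batch, ``thin'' it to a small weighted batch using only the geometry of the data, and evaluate gradients at the surviving points. We make no assumption on the loss beyond the three above.

\begin{itemize}
\item Thinned batches are unbiased, have nonnegative weights, and give linear convergence (Theorems \ref{thm:batch} and \ref{thm:linear}). Up to an absolute constant, they are never larger than uniform batches with the same variance. For data in $\R^k$, the variance bound $\sigma^2/K$ needs only $O(K^{k/(k+2)})$ gradients.
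\item Thinned big batch SGD is optimal for \emph{each} data distribution, up to absolute constants (Theorem \ref{thm:main}). This is our main result. It holds for data in any separable metric space.
\item For data in $\R^k$, the tight worst-case replacement for \eqref{old} is
\begin{equation}\label{new}
\Theta\bigg(\kappa\log\frac\Delta\epsilon+\kappa\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{k/(k+2)}\bigg),
\end{equation}
with constants that do not depend on $k$ (Corollary \ref{cor:k}). The distribution need not have a density or bounded support.
\item A clustering-based implementation attains \eqref{new} from i.i.d.\ samples. For each Euclidean distribution it loses at most one logarithmic factor, in any dimension (Theorem \ref{thm:practical}).
\end{itemize}

These savings concern gradient evaluations. We do not reduce the number of data points drawn.

\subsection{Related work}

Growing batches were studied by \citet{friedlander} and \citet{byrd}. For unbiased estimates, \eqref{snr} is a strong growth condition, and the contraction factor that we use is known \citep{vaswani}. For bounded-variance oracles under PL, \citet{masiha} show that the second term of \eqref{old} is necessary. \citet{ou} obtain both terms for randomized gradient-only methods, and also treat heavy tails. Their bounds do not take the data distribution into account. If the individual losses are also smooth in $x$, variance reduction improves the dependence on $\kappa$, while the dependence on $\epsilon$ remains $1/\epsilon$ \citep{fatkhullin}.

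Data geometry has been used in stratified batches \citep{zhao} and coresets \citep{craig}. Determinantal batches can have variance decaying faster than the inverse batch size \citep{bardenet,tran}. For strongly convex losses on a cube, \citet{jadbabaie} interpolate gradients that are $\eta$-H\"older in the data and obtain a cost scaling as $\epsilon^{-k/(2\eta)}$, up to a logarithm.

The exponent in \eqref{new} comes from the classical $n^{-1/2-1/k}$ error of randomized quadrature for Lipschitz functions \citep{bakhvalov}. The closest work for general distributions is that of \citet{creutzig}. They use quantization as a control variate, and bound the error of scalar quadrature in terms of quantization numbers and average Kolmogorov widths. Our contribution is to identify a single quantity that determines the best batch size for vector-valued gradients under every distribution, and to prove that it also governs the cost of every optimization method.

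Our thinning procedure follows balanced sampling \citep{deville} and the rounding ideas of \citet{bansal}. Matching a subspace exactly while subsampling is also used in kernel quadrature \citep{hayakawa}. The lower bound uses the random rotations and soft projections of \citet{carmon}, noise confined to the front of a chain as in \citet{arjevani}, and geometrically shrinking links as in \citet{yue}. To build such a chain from an arbitrary distribution, we combine the determinant argument of \citet{lewis} with a rank argument related to that of \citet{vybiral}.

\section{Thinned Big Batch SGD}

\subsection{Preliminaries and motivation}

Throughout, $(\Z,\dist)$ is a separable metric space and $p$ is a Borel probability measure on $\Z$ with a finite second moment. Gradients are taken in $x$, and $\nabla\ell(x)=\E\nabla f(x;z)$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

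\begin{assumption}\label{a:data}
For all $x,z,z'$, we have $\|\nabla f(x;z)-\nabla f(x;z')\|\le L_z\dist(z,z')$, where $L_z>0$.
\end{assumption}

Suppose all the gradients in a batch lay in a known $n$-dimensional subspace. By Carath\'eodory's theorem, $n+1$ of them, suitably weighted, would have the same average as the whole batch. This suggests measuring how far a Lipschitz map can stay from every such subspace.

\begin{definition}
For an integer $n\ge1$ and $\delta>0$, the \emph{width} and the \emph{effective batch size} of $p$ are
\[
\omega_n(p)=\sup_{\varphi}\ \inf_{\dim S\le n}\ \E_{z\sim p}\dist(\varphi(z),S),
\qquad
m_p(\delta)=\min\{n\ge1:\ \omega_n(p)\le\delta\sqrt n\}.
\]
Here $\varphi$ ranges over the $1$-Lipschitz maps from $\Z$ to Euclidean spaces of any finite dimension, and $S$ over linear subspaces of the target space.
\end{definition}

We compare these with the quantization error and its associated batch size,
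\[
q_n(p)=\inf_{\mathcal A\subset\Z,\ 1\le|\mathcal A|\le n}\E\dist(z,\mathcal A),
\qquad
n_p(\delta)=\min\{n\ge1:\ q_n(p)\le\delta\sqrt n\}.
\]
Both $\omega_n$ and $q_n$ are nonincreasing in $n$. Hence $m_p$ and $n_p$ are nonincreasing, and for every integer $b\ge1$,
\begin{equation}\label{scaling}
m_p(\delta)\le b^2m_p(b\delta),\qquad n_p(\delta)\le b^2n_p(b\delta).
\end{equation}

\begin{lemma}\label{lem:width}
\emph{(a)} We have $\omega_n(p)\le q_n(p)$, and $q_n(p)\to0$ as $n\to\infty$.

\emph{(b)} If $\Z=\R^k$ and $\Tr\Var(z)\le s^2$, then $q_n(p)\le30s\,n^{-1/k}$.

\emph{(c)} For all $n,k$ and $s>0$, some $p$ supported in a ball of radius $s$ in $\R^k$ has $\omega_n(p)\ge s\,n^{-1/k}/8$.
\end{lemma}

Part (b) is a form of Pierce's lemma \citep[see][]{graf}. All proofs are in the Supplementary Material.

The best subspace depends on the gradients, which we have not yet computed. The next theorem shows that we do not need to know it: one random batch serves all Lipschitz maps.

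\begin{theorem}\label{thm:batch}
Let $\delta>0$ and $n\ge m_p(\delta)$. There is a random batch of at most $21n$ points $z_i$, with weights $w_i\ge0$ summing to one, such that every Lipschitz map $\varphi:\Z\to\R^d$, for every $d$, satisfies
\[
\E\sum_iw_i\varphi(z_i)=\E_p\varphi,
\qquad
\E\Big\|\sum_iw_i\varphi(z_i)-\E_p\varphi\Big\|^2
\le\min\Big\{\frac{\Tr\Var_p\varphi}{n},\ \Lip(\varphi)^2\delta^2\Big\}.
\]
The batch is a subset of a finite i.i.d.\ sample from $p$. Its law does not depend on $\varphi$.
\end{theorem}

We call this an \emph{$(n,\delta)$-batch}.

\subsection{A template for thinned big batch SGD}\label{sec:template}

Fix $\theta\in(0,1)$ and write $V_t=\Tr\Var_z\nabla f(x_t;z)$. An iteration has three steps.
\begin{enumerate}
\item Choose $\delta_t>0$ and $n_t\ge m_p(\delta_t)$ such that
\begin{equation}\label{cond}
\min\Big\{\frac{V_t}{n_t},\ L_z^2\delta_t^2\Big\}\le\frac{\theta^2}{1-\theta^2}\|\nabla\ell(x_t)\|^2.
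\end{equation}
\item Draw a fresh $(n_t,\delta_t)$-batch and compute $g_t=\sum_iw_i\nabla f(x_t;z_i)$.
\item Set $x_{t+1}=x_t-\alpha g_t$.
\end{enumerate}
For a uniform batch of size $n_t$, condition \eqref{snr} is exactly \eqref{cond} with the second entry of the minimum removed. In effect, thinning replaces $V_t$ by $\min\{V_t,L_z^2\omega_{n_t}(p)^2\}$, which tends to zero as the batch grows.

\section{Convergence Analysis}

We use the following two assumptions on the objective, with $0<\mu\le L$ and $\ell^\star=\inf\ell>-\infty$.

\begin{assumption}\label{a:smooth}
The gradient $\nabla\ell$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:pl}
For all $x$, we have $\|\nabla\ell(x)\|^2\ge2\mu(\ell(x)-\ell^\star)$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Under Assumptions \ref{a:data}--\ref{a:pl}, the template of Section \ref{sec:template} satisfies \eqref{snr}. With $\alpha=(1-\theta^2)/L$,
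\[
\E[\ell(x_{t+1})-\ell^\star]\le\Big(1-\frac{(1-\theta^2)\mu}{L}\Big)\E[\ell(x_t)-\ell^\star].
\]
Iteration $t$ evaluates at most $21n_t$ gradients.
\end{theorem}

Like \eqref{snr}, condition \eqref{cond} involves the true gradient. To count gradient evaluations we use an explicit schedule. Given $0<\epsilon\le\Delta$ and $\ell(0)-\ell^\star\le\Delta$, define
\[
\delta_\epsilon=\frac{\sqrt{\mu\epsilon}}{L_z},\qquad
H=\Big\lfloor\log_4\frac\Delta\epsilon\Big\rfloor,\qquad
M_p(\epsilon)=\sum_{i=0}^Hm_p(2^i\delta_\epsilon).
\]
The \emph{staged method} starts at $0$. For $i=H,H-1,\dots,0$, it takes $\lceil3\kappa\rceil$ steps with stepsize $1/L$, using fresh $(m_p(2^i\delta_\epsilon),2^i\delta_\epsilon)$-batches.

We compare it with all randomized algorithms that know $p,L_z,L,\mu,\Delta,\epsilon$ and $d$. A query is any adaptively chosen pair $(x,z)\in\R^d\times\Z$, and the answer is $(f(x;z),\nabla f(x;z))$. An algorithm is \emph{$\epsilon$-accurate} if its output $\hat x$ has $\E\ell(\hat x)-\ell^\star\le\epsilon$ for every loss satisfying Assumptions \ref{a:data}--\ref{a:pl} and $\ell(0)-\ell^\star\le\Delta$. Let
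\[
\mathcal N_p(\epsilon)=\sup_d\ \inf_{\epsilon\text{-accurate algorithms}}\ \sup_f\ \E[\text{number of queries}],
\]
where the last supremum is over the same losses. The distribution $p$ is fixed in this definition.

\begin{theorem}\label{thm:main}
The staged method is $\epsilon$-accurate and evaluates at most $84\kappa M_p(\epsilon)$ gradients. There are absolute constants $c,\kappa_0>0$ such that, for every $\Z$ and $p$, if $\kappa\ge\kappa_0$ and $\Delta\ge256\epsilon$, then
\[
c\,\kappa M_p(\epsilon)\ \le\ \mathcal N_p(\epsilon)\ \le\ 84\,\kappa M_p(\epsilon).
\]
\end{theorem}

\begin{corollary}\label{cor:k}
For fixed $p,L_z,L,\mu,\Delta$, we have $\mathcal N_p(\epsilon)=o(1/\epsilon)$ as $\epsilon\to0$. If $\kappa\ge\kappa_0$ and $\Delta\ge256\epsilon$, then the supremum of $\mathcal N_p(\epsilon)$ over distributions on $\R^k$ with $L_z^2\Tr\Var(z)\le\sigma^2$ is given by \eqref{new}, with absolute constants.
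\end{corollary}

\subsection{Comparison to uniform batches}

The contraction factor of \citet{de} is $1-\mu/(\beta L)$, where $\beta=1+\theta^2/(1-\theta)^2$. The factor in Theorem \ref{thm:linear} is smaller, but this comes from the usual strong growth calculation. The new gain is in the batch size. For data in $\R^k$ with $\Tr\Var(z)=s^2$, take $\delta=s/\sqrt K$ in Theorem \ref{thm:batch}. By Lemma \ref{lem:width}, at most $21\lceil(900K)^{k/(k+2)}\rceil$ gradients then give variance at most $\sigma^2/K$.

The dependence on accuracy becomes $\epsilon^{-1/3}$ for scalar data, $\epsilon^{-1/2}$ for planar data, and $\epsilon^{-3/5}$ in three dimensions. When $k$ exceeds $\log(\sigma^2/\mu\epsilon)$, the rates \eqref{old} and \eqref{new} agree up to a constant. In that regime, Corollary \ref{cor:k} extends the bounded-variance PL lower bounds of \citet{masiha} and \citet{ou} to methods that choose their data and observe loss values. Moreover, the hard instances have bounded gradient noise, since the distribution in Lemma \ref{lem:width}(c) has bounded support.

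The lower bound uses a large parameter dimension $d$. Its individual losses are infinitely differentiable in $x$, but only their mean is required to be $L$-smooth. It therefore leaves room for further gains when every individual loss is $L$-smooth.

\section{Practical Implementation with Clustering}

The proof of Theorem \ref{thm:batch} uses a minimax argument and knowledge of $p$, and we do not claim that its batches can be drawn efficiently. For $\Z=\R^k$, Algorithm \ref{alg} is an explicit alternative that needs only i.i.d.\ samples and a bound $s^2\ge\Tr\Var(z)$, with $s>0$. It combines a quantization control variate with importance sampling of the residuals.

The algorithm calls a clustering routine. Given an empirical distribution $\hat p$ and an integer $n$, the routine returns at most $n$ sample points whose mean distance from the sample is at most $\lambda q_n(\hat p)$. Metric $n$-median has a polynomial-time constant-factor approximation \citep{arya}, and restricting the centers to the sample costs a factor of at most two. Thus we may take $\lambda$ to be an absolute constant.

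\begin{algorithm}[ht]
\caption{Thinned gradient estimate from i.i.d.\ samples}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} point $x$, tolerance $\delta$, variance bound $s^2$
\STATE Draw $z_1,\dots,z_K\sim p$, where $K=\lceil s^2/\delta^2\rceil$, and set $n\gets0$
\REPEAT
\STATE $n\gets n+1$; cluster the sample using at most $n$ centers
\STATE Let $c_i$ be a center nearest to $z_i$; set $\rho_i\gets\|z_i-c_i\|$ and $\hat q\gets\frac1K\sum_i\rho_i$
\UNTIL{$\hat q\le\delta\sqrt n$}
\STATE $g\gets\frac1K\sum_i\nabla f(x;c_i)$, evaluating each center once
\IF{$\hat q>0$}
\STATE Draw $i_1,\dots,i_n$ independently, choosing $i$ with probability $\rho_i/(K\hat q)$
\STATE $g\gets g+\frac{\hat q}{n}\sum_{l=1}^n\big(\nabla f(x;z_{i_l})-\nabla f(x;c_{i_l})\big)/\rho_{i_l}$
\ENDIF
\STATE \textbf{return} $g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:practical}
Let $\Z=\R^k$ and suppose Assumption \ref{a:data} holds.

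\emph{(a)} Algorithm \ref{alg} returns an unbiased estimate of $\nabla\ell(x)$ with variance at most $2L_z^2\delta^2$. In expectation it evaluates at most $2(1+3\lambda^2)n_p(\delta)$ gradients.

\emph{(b)} For every $k$, $p$ and $\delta$, we have $m_p(\delta)\le n_p(\delta)\le C\,m_p(\delta)\log(2m_p(\delta))$.
\end{theorem}

Now run the staged method with Algorithm \ref{alg}, using tolerance $2^{i-1}\delta_\epsilon$ in stage $i$. The variance is at most $L_z^2(2^i\delta_\epsilon)^2$, so the method remains $\epsilon$-accurate. By \eqref{scaling}, its expected cost is $O(\kappa\sum_{i=0}^Hn_p(2^i\delta_\epsilon))$. Lemma \ref{lem:width}(b) bounds this by \eqref{new}. In the range of Theorem \ref{thm:main}, part (b) shows that it is also within a factor $O(\log(2m_p(\delta_\epsilon)))$ of $\mathcal N_p(\epsilon)$. The number of data points drawn is bounded by \eqref{old}, as for uniform batches.

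\section{Conclusion}

Under the assumptions used to analyze big batch SGD, the cost of optimization is determined by the widths of the data distribution. Gradient descent with growing, thinned batches attains this cost. Reusing data, choosing data adaptively and observing loss values can improve on it by at most a constant factor in the minimax sense. We leave open whether an efficient sampling rule can remove the logarithm in Theorem \ref{thm:practical}.

\newpage
\begin{center}\huge Supplementary Material\end{center}
\appendix

\section{Proof of Lemma \ref{lem:width}}

\begin{proof}
(a) For $S=\operatorname{span}\varphi(\mathcal A)$ we have $\dist(\varphi(z),S)\le\dist(z,\mathcal A)$, so $\omega_n\le q_n$. Taking the first $n$ points of a dense sequence and applying dominated convergence gives $q_n\to0$.

(b) Assume $\E z=0$ and $s=1$, and put $\eta=6n^{-1/k}$. If $\eta>1$, the origin alone gives $q_n\le1<\eta$. Otherwise, for each integer $j\ge0$ with $2^j\eta\le1$, take a maximal $4^j\eta$-separated subset of the ball of radius $2^j$ that contains the origin. By volume comparison it has at most $(3/(2^j\eta))^k$ points. The union $\mathcal A$ has at most $2(3/\eta)^k\le n$ points.

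Given $z$, let $j\ge0$ be least with $\|z\|\le2^j$. If $2^j\eta\le1$, then $\dist(z,\mathcal A)\le4^j\eta$ by maximality. If not, then $\dist(z,\mathcal A)\le2^j<4^j\eta$. Since $4^j\le1+4\|z\|^2$, we obtain $q_n\le5\eta$.

(c) Put $h=s(2n)^{-1/k}$. By volume comparison, the ball of radius $s$ contains $2n$ points $z_i$ at mutual distances at least $h$. Let $p$ be uniform on them, and let $\varphi(z)=((h/2-\|z-z_i\|)_+)_{i\le2n}$. At most one coordinate of $\varphi(z)$ is nonzero. If $\varphi_i(z)>0$ and $\varphi_j(z')>0$ with $i\ne j$, then $\varphi_i(z)+\varphi_j(z')\le\|z-z'\|$. Hence $\varphi$ is $1$-Lipschitz. For $\dim S\le n$,
\[
\E\dist(\varphi(z),S)=\frac{h}{4n}\sum_i\dist(e_i,S)\ge\frac h{4n}\sum_i\dist(e_i,S)^2\ge\frac h4\ge\frac s8n^{-1/k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:batch}}

Call a random probability vector $w\in\R^K$ an \emph{$n$-thinning} if it has at most $21n$ nonzero entries and $\E w_i=1/K$ for all $i$. We first thin a known list of vectors.

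\begin{lemma}\label{lem:round}
Let $v_1,\dots,v_K$ be Euclidean vectors. Suppose that $\dim S\le n$ and $\frac1K\sum_i\dist(v_i,S)<2$. Then some $n$-thinning satisfies $\E\|\sum_i(w_i-1/K)v_i\|^2\le1/(2n)$.
\end{lemma}

\begin{proof}
Choose numbers $\rho_i>\dist(v_i,S)$ with average $2$, and put $h=1/(8n)$. Start from $w_i=1/K$. Call $i$ \emph{free} if $0<\rho_iw_i<h$.

Suppose there are $a\ge2n+4$ free indices. Consider the vectors $\xi$ supported on them such that
\[
\sum_i\xi_i=0,\qquad\sum_i\rho_i\xi_i=0,\qquad P_S\sum_i\xi_iv_i=0,
\]
where $P_S$ is orthogonal projection. These form a space of dimension at least $a-n-2\ge a/2$. In the coordinates $\rho_i\xi_i$, the positive semidefinite form $\|\sum_i\xi_i(I-P_S)v_i\|^2$ has trace at most $a$. Its restriction to this space therefore has an eigenvalue at most $2$. So the space contains $\xi\ne0$ with
\begin{equation}\label{direction}
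\Big\|\sum_i\xi_iv_i\Big\|^2\le2\sum_i\rho_i^2\xi_i^2.
\end{equation}
Take the maximal segment through $w$ in direction $\xi$ on which all free indices satisfy $0\le\rho_iw_i\le h$. Move to one of its endpoints, with probabilities that make the expected move zero. At least one index stops being free, and it never moves again. Repeat until at most $2n+3$ indices are free.

The process is a martingale that preserves $\sum_iw_i=1$ and $\sum_i\rho_iw_i=2$. At most $2/h=16n$ indices can have $\rho_iw_i\ge h$, so the final support has size at most $18n+3\le21n$. For each $i$, the variable $\rho_iw_i$ is either constant or confined to $[0,h]$, and its mean is $\rho_i/K$. By \eqref{direction} and orthogonality of martingale increments,
\[
\E\Big\|\sum_i(w_i-1/K)v_i\Big\|^2\le2\sum_i\Var(\rho_iw_i)\le2\sum_i\frac{h\rho_i}K=\frac1{2n}.\qedhere
\]
\end{proof}

Next we remove the dependence on the vectors.

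\begin{lemma}\label{lem:universal}
Let $\hat p$ be the empirical distribution of $c_1,\dots,c_K\in\Z$, and let $\tau>\omega_n(\hat p)$. There is one $n$-thinning such that, for all $1$-Lipschitz $\varphi$ on $\Z$ and all Euclidean vectors $b_1,\dots,b_K$,
\[
\E\Big\|\sum_i(w_i-1/K)\varphi(c_i)\Big\|^2\le\frac{\tau^2}{2n},\qquad
\E\Big\|\sum_i(w_i-1/K)b_i\Big\|^2\le\frac1{2nK}\sum_i\|b_i\|^2.
\]
\end{lemma}

\begin{proof}
Consider all lists $v_i=(\varphi(c_i)/\tau,b_i)$, in any finite dimension, with $\Lip(\varphi)\le1$ and $\frac1K\sum_i\|b_i\|^2\le1$. Each satisfies the hypothesis of Lemma \ref{lem:round} for a subspace of the form $S\times\{0\}$. Their Gram matrices form a convex set $\mathcal G$. Indeed, if $v$ and $v'$ are such lists and $t\in[0,1]$, then $(\sqrt t\,v_i,\sqrt{1-t}\,v_i')$ is another one after reordering coordinates.

The covariance matrices of $n$-thinnings form a compact convex set $\mathcal C$, because their laws are the probability measures with a given mean on a compact set. The squared error in Lemma \ref{lem:round} is $\Tr(AG)$, where $A$ is the covariance matrix and $G$ the Gram matrix. For a bilinear function on a product of convex sets in Euclidean spaces, one of them compact, the infimum and supremum may be interchanged \citep{sion}. Hence
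\[
\min_{A\in\mathcal C}\sup_{G\in\mathcal G}\Tr(AG)=\sup_{G\in\mathcal G}\min_{A\in\mathcal C}\Tr(AG)\le\frac1{2n}.
\]
Take a thinning that attains the minimum. Setting $b=0$ gives the first claim. Setting $\varphi=0$ and rescaling $b$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Put $\eta=\delta/20$. By separability and dominated convergence, there is a measurable map $c:\Z\to\Z$ with finite range and $\E\dist(z,c(z))^2\le\eta^2$. Draw $z_1,\dots,z_K$ independently from $p$, and let $\hat p$ be the empirical distribution of the points $c_i=c(z_i)$. Let $\mathcal W$ be the $1$-Wasserstein distance between $\hat p$ and $p$. By the law of large numbers on the range of $c$, we can fix $K\ge2n$ such that $\|\mathcal W\|_{L^2}\le2\eta$.

The function $z\mapsto\dist(\varphi(z),S)$ is $1$-Lipschitz whenever $\varphi$ is. Thus $\omega_n(\hat p)\le\omega_n(p)+\mathcal W\le\delta\sqrt n+\mathcal W$. Given the sample, draw $w$ from Lemma \ref{lem:universal} with $\tau=\delta\sqrt n+\mathcal W+\eta$. Only finitely many lists $(c_i)$ occur, so this defines a measurable rule. It is unbiased because each $w_i$ has conditional mean $1/K$.

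Put $b_i=\varphi(z_i)-\E_p\varphi$. The error is the sum of $\sum_i(w_i-1/K)b_i$ and $\frac1K\sum_ib_i$, which are orthogonal in $L^2$. Its second moment is at most $(\frac1{2n}+\frac1K)\Tr\Var_p\varphi\le\frac1n\Tr\Var_p\varphi$.

For the other bound, assume $\Lip(\varphi)\le1$ and write the error as
\[
\sum_iw_i(\varphi(z_i)-\varphi(c_i))+\sum_i(w_i-1/K)\varphi(c_i)+(\E_{\hat p}\varphi-\E_p\varphi).
\]
By Jensen's inequality, the first term has $L^2$ norm at most $\eta$. The second has $L^2$ norm at most $\|\tau\|_{L^2}/\sqrt{2n}\le(\delta+3\eta)/\sqrt2$. The third has norm at most $\mathcal W$. The total is at most $3\eta+(\delta+3\eta)/\sqrt2<\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}

\begin{proof}
Let $\E_t$ denote expectation given the past, and put $e_t=g_t-\nabla\ell(x_t)$. Apply Theorem \ref{thm:batch} to $\nabla f(x_t;\cdot)$. With \eqref{cond}, it gives $\E_te_t=0$ and $\E_t\|e_t\|^2\le\frac{\theta^2}{1-\theta^2}\|\nabla\ell(x_t)\|^2$. This is \eqref{snr}, since $\E_t\|g_t\|^2=\|\nabla\ell(x_t)\|^2+\E_t\|e_t\|^2$. By smoothness,
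\begin{equation}\label{descent}
\E_t\ell(x_{t+1})\le\ell(x_t)-\Big(\alpha-\frac{L\alpha^2}2\Big)\|\nabla\ell(x_t)\|^2+\frac{L\alpha^2}2\E_t\|e_t\|^2.
\end{equation}
For $\alpha=(1-\theta^2)/L$, the right side is at most $\ell(x_t)-\frac{1-\theta^2}{2L}\|\nabla\ell(x_t)\|^2$. Apply Assumption \ref{a:pl} and take expectations.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{The upper bound}

Write $r_t=\E\ell(x_t)-\ell^\star$. In stage $i$ the variance is at most $4^i\mu\epsilon$. With $\alpha=1/L$, inequality \eqref{descent} and Assumption \ref{a:pl} give
\[
r_{t+1}\le(1-1/\kappa)r_t+\frac{4^i\epsilon}{2\kappa}.
\]
If the stage starts with $r_t\le4^{i+1}\epsilon$, it ends with $r_t\le(4e^{-3}+\frac12)4^i\epsilon\le4^i\epsilon$. Since $\Delta<4^{H+1}\epsilon$, induction shows that the method is $\epsilon$-accurate. Its cost is at most $21\lceil3\kappa\rceil M_p(\epsilon)\le84\kappa M_p(\epsilon)$.

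The rest of this section proves the lower bound. We first construct a Lipschitz map whose mean is almost orthogonal to the span of any small number of its values. We then use rotated copies of this mean as the hidden directions of a chain.

\subsection{A mean that few data points cannot reveal}

\begin{lemma}\label{lem:feature}
For every $\delta>0$ there is a map $\phi$ from $\Z$ to a finite-dimensional Euclidean space such that $\|\E\phi\|=1$ and $\Lip(\phi)\le2/\delta$, with the following property. For any $b<m_p(\delta)/256$ points $z_1,\dots,z_b\in\Z$, the projection of $\E\phi$ onto $\operatorname{span}\{\phi(z_1),\dots,\phi(z_b)\}$ has norm at most $1/8$.
\end{lemma}

\begin{proof}
If $m_p(\delta)=1$, take a constant unit vector. Otherwise put $n=m_p(\delta)-1$ and $\nu=\delta/\sqrt n$. Since $\omega_n(p)>n\nu$, some $1$-Lipschitz $\varphi$ satisfies
\begin{equation}\label{wide}
\E\dist(\varphi(z),S)>n\nu\qquad\text{whenever }\dim S\le n.
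\end{equation}
Minimize $\E\|Q\varphi(z)\|-\nu\log|\det Q|$ over square matrices with operator norm at most $1$. By compactness a minimizer exists, and it is invertible. Replacing $Q$ by $(Q^TQ)^{1/2}$, we may assume it is symmetric positive definite. Set
\[
v(z)=Q\varphi(z),\qquad A(z)=\frac{v(z)v(z)^T}{\|v(z)\|},\qquad\Sigma=\E A(z),\qquad R=\Tr\Sigma=\E\|v(z)\|,
\]
with $A(z)=0$ when $v(z)=0$.

For symmetric $B$, dominated convergence shows that the derivative of the objective along $(I+tB)Q$ at $t=0$ is $\Tr(B\Sigma)-\nu\Tr B$. For a unit vector $e$, the choice $B=-ee^T$ is feasible for small $t\ge0$. Therefore $\Sigma\preceq\nu I$.

Let $S$ be spanned by the eigenvectors of $Q$ with eigenvalue less than $1$. The choice $B=P_S$ is also feasible for small $t\ge0$, so $\nu\dim S\le\Tr(P_S\Sigma)\le R$. Moreover $(I-P_S)\varphi=(I-P_S)v$, so $\E\dist(\varphi,S)\le R$. If $R\le n\nu$, these two facts contradict \eqref{wide}. Thus $R>n\nu$.

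Define $\phi_0(z)=(A(z),\Tr A(z)/\sqrt n)$, using the Frobenius norm on matrices. Then
\[
\|\E\phi_0\|\ge R/\sqrt n>\delta.
\]
If $v(z)$ and $v(z')$ have norms $a,a'$ and form an angle with cosine $t$, then
\[
2\|v(z)-v(z')\|^2-\|A(z)-A(z')\|_F^2=(a-a')^2+2aa'(1-t)^2\ge0.
\]
Since $v$ and $\Tr A=\|v\|$ are $1$-Lipschitz, $\Lip(\phi_0)\le\sqrt3$. Put $\phi=\phi_0/\|\E\phi_0\|$.

Every vector in the span of $b$ values of $\phi_0$ has the form $X=(B,\Tr B/\sqrt n)$ with $\operatorname{rank}B\le b$. The nuclear norm of $B$ is at most $\sqrt b\,\|B\|_F$, and $0\preceq\Sigma\preceq(R/n)I$. Hence
\[
|\ip{X}{\E\phi_0}|=\Big|\Tr\Big(B\Big(\Sigma+\frac RnI\Big)\Big)\Big|\le\frac{2R}n\sqrt b\,\|X\|\le2\sqrt{\frac bn}\,\|\E\phi_0\|\,\|X\|.
\]
Finally, $b<m_p(\delta)/256$ implies $256b\le n$, and so $2\sqrt{b/n}\le1/8$.
\end{proof}

\subsection{One link of the chain}

For $v\in\R^D$, $D\ge2$, put $h=\sqrt{1+\|v\|^2}$ and $\pi(v)=v/h$. Both $\pi$ and its Jacobian have norm at most $1$. For a unit vector $u$, let $y(v)=\ip u{\pi(v)}$. Then
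\[
\nabla y=\frac uh-\frac{yv}{h^2},\qquad
\nabla^2y=-\frac{uv^T+vu^T+\ip uvI}{h^3}+\frac{3\ip uv\,vv^T}{h^5}.
\]
In particular $|y|<1$, $\|\nabla y\|\le1$ and $\|\nabla^2y\|\le6$.

\begin{lemma}\label{lem:link}
\emph{(a)} If $b\ge2$ and $y(v)\le1/2$, then $\|v-b\nabla y(v)\|\ge1/4$.

\emph{(b)} The function $W(v)=\frac12\|v\|^2-2(1+y(v))$ attains its minimum at a point with $y>1/2$. The minimum $W^\star\in[-4,-2]$ does not depend on $u$ or $D$, and $W-W^\star\le C\|\nabla W\|^2$ everywhere.
\end{lemma}

\begin{proof}
(a) Let $g=v-b\nabla y$. If $b\ge h^2$, then, since $-1<y\le1/2$,
\[
\ip gu=yh-\frac{b(1-y^2)}h\le h(y^2+y-1)\le-\frac14.
\]
If $b<h^2$, then $\|v\|>1$ and $\ip gv=\|v\|^2-by/h^2\ge\|v\|^2-\frac12\ge\frac12\|v\|$.

(b) The function $W$ is coercive, $W\ge-4$, and $W(0)=-2$. By (a), every critical point has $y>1/2$. The equation $\nabla W=(1+2y/h^2)v-2u/h=0$ then forces $v=tu$, where $t>0$ is the unique solution of $t(1+t^2)^{3/2}=2$. The Hessian there has eigenvalue $1+6t/h^5$ along $u$ and $1+2y/h^2$ on $u^\perp$. Both are positive.

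Consequently $(W-W^\star)/\|\nabla W\|^2$ is bounded near the minimizer. It is continuous elsewhere and tends to $1/2$ at infinity, so it is bounded. Since $\nabla W(v)$ lies in the span of $u$ and $v$, rotation invariance shows that the bound for $D=2$ holds for every $D$ and $u$.
\end{proof}

\subsection{The objective}

Fix a smooth nondecreasing $\Gamma:\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/8,\infty)$. Let $\Psi(y)=\Gamma(y-1/8)$. Thus $\Psi=0$ on $(-\infty,3/8]$ and $\Psi=1$ on $[1/2,\infty)$. Since $\Gamma$ is nonnegative with a bounded second derivative, $(\Gamma')^2\le C\Gamma$.

As $\Delta\ge256\epsilon$, we have $H\ge4$. Let $T\ge2$ be an integer and let $a>0$; both are chosen below. The chain has stages $i=H-4,H-5,\dots,0,-1$, in this order, and each stage has $T$ blocks. Number the blocks consecutively as $j=1,\dots,J$. Put $a_j=2^ia$ when block $j$ belongs to stage $i$.

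Given unit vectors $u_j\in\R^D$ and a point $x=(x^{(1)},\dots,x^{(J)})\in\R^{JD}$, set
\[
v_j=x^{(j)}/a_j,\qquad y_j=\ip{u_j}{\pi(v_j)},\qquad y_0=1,
\]
and define
\begin{equation}\label{chain}
F(x)=\sum_{j=1}^Ja_j^2\Big[\tfrac12\|v_j\|^2-2\Psi(y_{j-1})(1+y_j)\Big].
\end{equation}

\begin{lemma}\label{lem:chain}
Each bracket in \eqref{chain} is at least $W^\star$, and $F^\star:=\min F=W^\star\sum_ja_j^2$. The gradient of $F$ is $C_1$-Lipschitz, and $F-F^\star\le C_2T\|\nabla F\|^2$ everywhere.
\end{lemma}

\begin{proof}
In block $j$, we use the functions $y$ and $W$ with $u=u_j$. Since $1+y_j>0$ and $\Psi\le1$, bracket $j$ is at least $W(v_j)$. When every $v_j$ minimizes $W$, all the factors $\Psi$ equal $1$. This proves the first sentence.

The quadratic terms sum to $\frac12\|x\|^2$. The remaining part of term $j$ involves only blocks $j-1$ and $j$. Its Hessian is bounded by an absolute constant, because $a_{j-1}\ge a_j$. Each block occurs in at most two such terms, so $\|\nabla^2F\|\le C_1$.

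The gradient in block $j$ is $\nabla_jF=a_j(v_j-b_j\nabla y(v_j))$, where
\[
b_j=2\Psi(y_{j-1})+2(a_{j+1}/a_j)^2\Psi'(y_j)(1+y_{j+1})\in[0,C],
\]
and the second summand is absent for $j=J$. Let $j_0$ be the first index with $y_{j_0}<1/2$, or $J+1$ if there is none.

For $j<j_0$ we have $b_j=2$, and bracket $j$ equals $W(v_j)$. By Lemma \ref{lem:link}(b), this block contributes at most $C\|\nabla_jF\|^2$ to $F-F^\star$. This finishes the proof if $j_0=J+1$. Otherwise, each block $j\ge j_0$ contributes at most
\[
a_j^2\big(\tfrac12\|v_j\|^2+4\big)\le\|\nabla_jF\|^2+Ca_j^2.
\]
We have $\sum_{j\ge j_0}a_j^2\le\frac43Ta_{j_0}^2$. Also $b_{j_0}\ge2$, so Lemma \ref{lem:link}(a) gives $a_{j_0}^2\le16\|\nabla_{j_0}F\|^2$. Summing the contributions proves the claim.
\end{proof}

Put $\kappa_0=4C_1C_2$ and choose
\[
\Lambda=\frac L{C_1},\qquad T=\Big\lfloor\frac{\kappa}{2C_1C_2}\Big\rfloor\ge2,\qquad a^2=\frac{16\epsilon}{\Lambda T},\qquad\ell=\Lambda F.
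\]
By Lemma \ref{lem:chain}, $\ell$ satisfies Assumptions \ref{a:smooth} and \ref{a:pl}. Every bracket is nonpositive at the origin, so
\[
\ell(0)-\ell^\star\le4\Lambda\sum_ja_j^2\le\tfrac{16}3\Lambda T\,4^{H-4}a^2\le4^H\epsilon\le\Delta.
\]
We also have $T\ge\kappa/(4C_1C_2)$, and hence
\begin{equation}\label{signal}
\Lambda a\le8\sqrt{C_2\mu\epsilon}=8\sqrt{C_2}\,L_z\delta_\epsilon.
\end{equation}

\subsection{The individual losses}

Let $C_3$ be a large absolute integer. For a block $j$ in stage $i\ge0$, take $\phi_j$ from Lemma \ref{lem:feature} with $\delta=C_34^i\delta_\epsilon$, and put
\[
B_j=\big\lceil m_p(C_34^i\delta_\epsilon)/256\big\rceil.
\]
For blocks in stage $-1$, let $\phi_j$ be a constant unit vector. Pad these maps with zeros so that they take values in $\R^D$. Given orthogonal matrices $U_j\in\R^{D\times D}$, set $u_j=U_j\E\phi_j$ and define
\begin{align}
\Omega_j(x)&=\Psi(y_{j-1})\prod_{\substack{l\ge j\\ l\text{ in the stage of }j}}(1-\Gamma(y_l)),\nonumber\\
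f(x;z)&=\Lambda\Big[F(x)-2\sum_{j=1}^Ja_j^2\,\Omega_j(x)\,\ip{U_j\phi_j(z)-u_j}{\pi(v_j)}\Big].\label{loss}
\end{align}
Both $f$ and $\nabla f$ are affine in the vectors $\phi_j(z)$, so $\E f=\ell$ and $\E\nabla f=\nabla\ell$.

We verify Assumption \ref{a:data}. If $\Omega_j(x)>0$, then $y_{j-1}>3/8$, and so $\Omega_{j'}(x)=0$ for all $j'<j$ in the same stage. Thus at most one $\Omega_j$ per stage is nonzero at $x$. The others also have zero gradient there, since they are smooth and nonnegative.

The factors of the product in $\Omega_j$ depend on different blocks, all with scale $a_j$. The squared gradient norm of this product is therefore at most
\[
\frac1{a_j^2}\sum_l\Gamma'(y_l)^2\prod_{l'\ne l}(1-\Gamma(y_{l'}))^2
\le\frac C{a_j^2}\sum_l\Gamma(y_l)\prod_{l'\ne l}(1-\Gamma(y_{l'}))\le\frac C{a_j^2}.
\]
For the last step, note that the sum is the probability that exactly one of several independent events occurs. Since $a_{j-1}\ge a_j$, it follows that $\|\nabla\Omega_j\|\le C/a_j$.

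By the product rule, the active block $j$ of a stage contributes at most $C\Lambda a_j\|\phi_j(z)-\phi_j(z')\|$ to $\|\nabla f(x;z)-\nabla f(x;z')\|$. Summing over stages and using \eqref{signal},
\[
\|\nabla f(x;z)-\nabla f(x;z')\|\le\sum_{i\ge0}\frac{C\Lambda2^ia}{C_34^i\delta_\epsilon}\dist(z,z')\le L_z\dist(z,z')
\]
when $C_3$ is large enough. So \eqref{loss} is an admissible loss for every choice of the $U_j$.

\subsection{Counting queries}

Let $f^{[j]}$ be obtained from \eqref{chain} and \eqref{loss} by replacing $\Psi(y_l)$ and $\Gamma(y_l)$ with $0$ for all $l\ge j$. It has two properties.
\begin{enumerate}
\item[(i)] If $y_l(x)<1/4$ for all $l\ge j$, then $f(\cdot;z)=f^{[j]}(\cdot;z)$ in a neighborhood of $x$, for every $z$.
\item[(ii)] The function $f^{[j]}(\cdot;z)$ is determined by $z$, the matrices $U_1,\dots,U_{j-1}$, and the single vector $U_j\phi_j(z)$.
\end{enumerate}
Property (i) follows from the definitions of $\Gamma$ and $\Psi$. For (ii), the terms with index below $j$ involve only $U_1,\dots,U_{j-1}$. The terms with index $l>j$ reduce to $\frac\Lambda2\|x^{(l)}\|^2$. In the two terms with index $j$, the vector $u_j$ cancels, leaving
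\[
\Lambda a_j^2\Big[\tfrac12\|v_j\|^2-2\Psi(y_{j-1})\big(1+\ip{U_j\phi_j(z)}{\pi(v_j)}\big)\Big].
\]

Put $N=\sum_{j\le J-T}B_j$. Choose $D\ge N+256J(N+1)$, large enough also to contain the ranges of the $\phi_j$. Fix an $\epsilon$-accurate algorithm in dimension $JD$, and draw the $U_j$ independently from Haar measure.

Consider the following simulated run. Block $1$ is \emph{current} for the first $B_1$ queries, block $2$ for the next $B_2$, and so on through block $J-T$. When $j$ is current, answer a query $(x,z)$ using $f^{[j]}$, and record $U_j\phi_j(z)$. After its $B_j$ queries, record all of $U_j$. If the algorithm stops within $N$ queries, pad the run with dummy queries and treat its output as query $N+1$, with block $J-T+1$ current. Otherwise end the simulation after $N$ queries. By (ii), each query is determined by the earlier records and the algorithm's random seed.

Condition on the seed and the records made before a query with current block $j$. The matrices $U_l$ with $l>j$ are still Haar distributed. The matrix $U_j$ has been revealed on a subspace $S$ spanned by at most $B_j-1$ values of $\phi_j$. Each of these values was determined by the records preceding it. By induction and invariance of Haar measure, $U_j$ is therefore uniform among the orthogonal matrices with the recorded restriction to $S$.

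Write
\[
u_j=U_jP_S\E\phi_j+U_j(I-P_S)\E\phi_j.
\]
The first vector has norm at most $1/8$, by Lemma \ref{lem:feature} and the choice of $B_j$. The second is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $D-N$. Its inner product with the fixed vector $\pi(v_j)$ has second moment at most $1/(D-N)$. By Chebyshev's inequality, $y_j\ge1/4$ has conditional probability at most $64/(D-N)$. The same bound holds for each $y_l$ with $l>j$.

By a union bound, with probability at least $3/4$ every simulated query has $y_l<1/4$ for the current block and all later blocks. On this event, (i) and induction show that the real and simulated runs agree for the first $N$ queries. If the real algorithm also stops within $N$ queries, its output has $y_l<1/4$ throughout stage $-1$. The last $T-1$ brackets in \eqref{chain} are then nonnegative, whereas $W^\star\le-2$. Hence
\[
\ell(\hat x)-\ell^\star\ge2\Lambda(T-1)\frac{a^2}4\ge\frac{\Lambda Ta^2}4=4\epsilon.
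\]
By Markov's inequality, such a gap has probability at most $1/4$. So the algorithm makes more than $N$ queries with probability at least $1/2$. For some fixed choice of the $U_j$, its expected number of queries is at least $N/2$.

It remains to bound $N$ from below. The sets $\{5i,\dots,5i+4\}$, for $0\le i\le H-4$, cover $\{0,\dots,H\}$. Since $m_p$ is nonincreasing, $M_p(\epsilon)\le5\sum_{i=0}^{H-4}m_p(4^i\delta_\epsilon)$. Together with \eqref{scaling}, this gives
\[
N\ge\frac T{256}\sum_{i=0}^{H-4}m_p(C_34^i\delta_\epsilon)\ge\frac{T}{1280\,C_3^2}M_p(\epsilon).
\]
Since $T\ge\kappa/(4C_1C_2)$, the theorem follows.\qed

\section{Proof of Corollary \ref{cor:k}}

\begin{proof}
Given $\eta>0$, Lemma \ref{lem:width}(a) provides $n_0$ with $\omega_{n_0}(p)\le\eta$. Then $m_p(\delta)\le n_0+\eta^2/\delta^2$ for all $\delta$, and so $M_p(\epsilon)\le n_0(H+1)+\frac43\eta^2/\delta_\epsilon^2$. Since $\eta$ is arbitrary, $M_p(\epsilon)=o(1/\epsilon)$.

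For the second claim, put $s=\sigma/L_z$, so that $s^2/\delta_\epsilon^2=\sigma^2/(\mu\epsilon)$. Lemma \ref{lem:width}(a,b) gives
\[
m_p(\delta)\le n_p(\delta)\le1+900(s^2/\delta^2)^{k/(k+2)}.
\]
Along $\delta=2^i\delta_\epsilon$, the last terms form a geometric series with ratio at most $4^{-1/3}$. This proves the upper bound.

Every $p$ has $M_p(\epsilon)\ge H+1$. Put $X=(s/8\delta_\epsilon)^{2k/(k+2)}\ge\frac1{64}(\sigma^2/\mu\epsilon)^{k/(k+2)}$. If $X\le1$, then $M_p(\epsilon)\ge X$ as well. Otherwise apply Lemma \ref{lem:width}(c) with $n=\lceil X\rceil-1$. The resulting distribution has $\omega_n(p)>\delta_\epsilon\sqrt n$. As $\omega_n/\sqrt n$ is nonincreasing, $m_p(\delta_\epsilon)\ge n+1\ge X$. Theorem \ref{thm:main} gives the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:practical}}

\begin{proof}[Proof of (a)]
The loop ends by $n=K$, since $q_K(\hat p)=0$. Given the sample and the clustering, $g$ has mean $\frac1K\sum_i\nabla f(x;z_i)$. The correction is an average of $n$ independent vectors of norm at most $L_z\hat q$, so its variance is at most $L_z^2\hat q^2/n\le L_z^2\delta^2$. For independent $z,z'\sim p$,
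\[
\Tr\Var\nabla f(x;z)=\tfrac12\E\|\nabla f(x;z)-\nabla f(x;z')\|^2\le L_z^2s^2.
\]
The conditional mean thus has variance at most $L_z^2s^2/K\le L_z^2\delta^2$. This proves the claims about the mean and variance.

At most $2n$ gradients are evaluated. Put $n_0=n_p(\delta)$, and fix a set $\mathcal A$ of at most $n_0$ points with $\E\dist(z,\mathcal A)\le\delta\sqrt{2n_0}$. Let $X=\frac1K\sum_i\dist(z_i,\mathcal A)$. The distance function is $1$-Lipschitz, so $\E X^2\le2n_0\delta^2+s^2/K\le3n_0\delta^2$. Once $n\ge n_0$, the clustering satisfies $\hat q\le\lambda X$. The loop therefore stops with $n\le n_0+\lambda^2X^2/\delta^2$, which gives $\E n\le(1+3\lambda^2)n_0$.
\end{proof}

\begin{proof}[Proof of (b)]
The first inequality follows from Lemma \ref{lem:width}(a). For the second, we may assume $N:=n_p(\delta)-1\ge1$. Put $\nu=\delta/(2\sqrt N)$, so that $q_N(p)>2N\nu$. Following \citet{mettu}, define $r(z)>0$ by
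\[
\int(r(z)-\|y-z\|)_+\,p(dy)=\nu.
\]
The triangle inequality shows that $r$ is $1$-Lipschitz. Also $r(z)\to\infty$ as $\|z\|\to\infty$, since balls of bounded radius then have vanishing mass. Let $R=\E r(z)<\infty$.

\emph{Step 1: $R>N\nu$.} Choose $c_1,c_2,\dots$ successively, with $c_i$ minimizing $r$ on the closed set
\[
\{z:\ \|z-c_l\|\ge2r(z)\text{ for all }l<i\}.
\]
Stop when this set is empty. The values $r(c_i)$ are nondecreasing, so the open balls $B(c_i,r(c_i))$ are disjoint. Since $r(y)\ge r(c_i)-\|y-c_i\|$, each ball contributes at least $\nu$ to $R$. The procedure therefore ends with at most $R/\nu$ centers, and each $z$ is within $2r(z)$ of a center. If $R\le N\nu$, this gives $q_N(p)\le2N\nu$, a contradiction.

\emph{Step 2: a Lipschitz map.} Put $\gamma=9\ln(2N)$ and
\[
G(z,y)=\bigg(\frac{2r(z)r(y)}{\|z-y\|^2+r(z)^2+r(y)^2}\bigg)^{\gamma}.
\]
This is a classical kernel on hyperbolic space \citep{faraut}, evaluated at the points $(z,r(z))$. It is positive semidefinite because the Gaussian kernel is, and because $G(z,y)$ is a positive constant times
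\[
\int_0^\infty t^{\gamma-1}\,r(z)^\gamma e^{-tr(z)^2}\;r(y)^\gamma e^{-tr(y)^2}\;e^{-t\|z-y\|^2}\,dt.
\]
Since $G$ is continuous and $G(z,z)=1$, we can write $G(z,y)=\ip{\psi(z)}{\psi(y)}$ for a continuous map $\psi$ into the unit sphere of a separable Hilbert space.

Let $\varphi=r\psi$, and abbreviate $r=r(z)$ and $r'=r(y)$. We have $G(z,y)=(1+\xi)^{-\gamma}\ge1-\gamma\xi$, where $\xi=(\|z-y\|^2+(r-r')^2)/(2rr')$. Thus
\begin{equation}\label{lipmap}
\|\varphi(z)-\varphi(y)\|^2=(r-r')^2+2rr'(1-G(z,y))\le(1+2\gamma)\|z-y\|^2.
\end{equation}

\emph{Step 3: no small subspace approximates $\varphi$.} If $\|y-z\|\le r(z)/2$, then $r(y)\le3(r(z)-\|y-z\|)$. Otherwise $G(z,y)\le(2/\sqrt5)^\gamma\le1/N$. By Step 1, for every $z$,
\[
\int G(z,y)r(y)\,p(dy)\le3\nu+R/N\le4R/N.
\]
The kernel is symmetric and nonnegative, so Schur's test bounds its operator norm on $L^2(r\,dp)$ by $4R/N$. The operator $\Sigma=\E[r\,\psi\otimes\psi]$ has the same norm, and its trace is $R$.

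Choose a finite-rank orthogonal projection $P$ with $\Tr(P\Sigma)\ge3R/4$. For each subspace $S$ of its range with $\dim S\le N/16$,
\[
\E\dist(P\varphi,S)\ge\E\big[r\,\|(P-P_S)\psi\|^2\big]=\Tr((P-P_S)\Sigma)\ge\frac R2>\frac{\delta\sqrt N}4.
\]
Let $m=m_p(\delta)$. If $m\le N/16$, this inequality and \eqref{lipmap} give
\[
\delta\sqrt m\ge\omega_m(p)\ge\frac{\delta\sqrt N}{4\sqrt{1+2\gamma}}.
\]
So $N\le16(1+18\ln(2N))m$, and this is immediate if $m>N/16$. It follows that $N+1\le Cm\log(2m)$.
\end{proof}

\end{document}
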